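# A Short Proof of the Plug-in Theorem for Network Spillovers under Dense Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, de Paula and Wang (2026) estimate spillovers by denoising an observed low-rank plus sparse network and inserting the result into a GMM criterion. Their main theorem gives the rate and limiting distribution of this estimator, together with a rate for GMM based on the raw network. We give a short, self-contained proof of all three statements. The key step is to count the error of the sparse denoising step as part of the signal in the low-rank step. Weyl's inequalities then bound the total network error in nuclear norm, and one bilinear estimate carries this bound to all sample moments. No theory of penalized estimation is used. The proof needs no additional assumption, allows a wider range of thresholds, and removes two factors from the original rate.

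**Keywords:** network spillovers, measurement error, soft thresholding, nuclear norm, GMM

## 1. Introduction

In a spatial autoregression, the adjacency matrix determines both the regressors and the instruments, so an error in it affects both. The standard theory takes the matrix as known (Kelejian and Prucha, 1998). Lewbel, Qu and Tang (2024) show that a small amount of mismeasurement can be ignored. Hayes and Levin (2026) allow more noise by smoothing a network whose expectation has low rank.

Li, de Paula and Wang (2026), henceforth LPW, treat a low-rank plus sparse network observed with dense and possibly endogenous error. They soft-threshold its entries, soft-threshold the singular values of what remains, and run GMM with the resulting matrix. Their main result, Theorem 2, shows that the recovery error enters the estimate of the spillover parameters only after division by the number of nodes.

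Their proof, the only one we know, has four stages:

1. The sparse step is analyzed by the general theory of decomposable penalties (Wainwright, 2019, Theorem 9.19).
2. The low-rank step is analyzed by a tangent-space decomposition and an approximate cone inequality.
3. The two errors are carried separately, in different norms, through expansions of the moment function and its Jacobian.
4. The feasible and infeasible estimators are compared through three remainders and a perturbed matrix inverse.

Our proof never recovers the two components separately. A deterministic argument of a few lines (Theorem 1) replaces the first two stages. One bilinear estimate (Lemma 1) replaces the third. For the rates, a triangle inequality replaces the fourth and treats the denoised and raw estimators together. Asymptotic normality then follows from Slutsky's theorem. We also prove the law of large numbers at the true network, which LPW state as a consequence of their assumptions.

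The individual tools are known. The sequential denoiser, with a Frobenius bound, appears in Agarwal, Negahban and Wainwright (2012, Section 3.5). The deterministic view of soft thresholding follows Donoho (1995). Singular value perturbation is a standard way to analyze spectral thresholding (Chatterjee, 2015; Rigollet and Hütter, 2023), and Koltchinskii, Lounici and Tsybakov (2011) treat targets that only approximately have low rank. Armstrong, Weidner and Zeleneev (2022) bound regression bias by a nuclear-norm error, as LPW do for their low-rank component. From LPW we also keep the conditioning on the measurement error, the telescoping of matrix powers and the separation of dominant columns. The triangle inequality for GMM is in the style of Pakes and Pollard (1989). Our contribution is the regrouping of signal and noise that lets these tools prove the whole theorem directly.

Section 2 explains this regrouping. Section 3 defines the estimators, Section 4 states the assumptions and results, and Section 5 concludes. Appendix A contains the complete proof. Appendix B contains two complements that the proof does not use.

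## 2. Motivation

Let $\operatorname{diag}(A)$ be the diagonal part of a square matrix $A$, and let $\operatorname{off}(A)=A-\operatorname{diag}(A)$. We observe the $n\times n$ matrix $W=W_0+E$. The latent network $W_0=L_0+S_0$ is nonrandom, and both $W_0$ and the error $E$ have zero diagonal. With $S_0^*=\operatorname{off}(S_0)$,

$$
W=\operatorname{off}(L_0)+S_0^*+E. \tag{1}
$$

Let $r$ be the rank of $L_0$, and let $s$ be the number of nonzero entries of $S_0^*$.

Suppose a first step gives an estimate $\widetilde S$ of $S_0^*$ with zero diagonal, and put $D=\widetilde S-S_0^*$. The second step denoises

$$
W-\widetilde S=\underbrace{L_0-D}_{=:M}+\underbrace{E-\operatorname{diag}(L_0)}_{=:N}. \tag{2}
$$

If the target of this step is $L_0$, then $D$ is additional noise, and the singular value threshold need not dominate it. This is why LPW need an approximate cone inequality.

However, the part of the network still to be estimated is $W_0-\widetilde S=\operatorname{off}(M)$. We therefore take $M$ as the target. The noise $N$ is then unaffected by the first step. Although $M$ need not have low rank, its singular values after the $r$th sum to at most $\sum_{i,j}|D_{ij}|$, and this is all we need.

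## 3. Methodology

### 3.1. Estimation

The model is that of LPW's asymptotic theory:

$$
Y_t=\lambda_0W_0Y_t+X_t\beta_0+W_0X_t\gamma_0+\varepsilon_t,\qquad t=1,\dots,T.
$$

Here $X_t$ is $n\times K$ with columns $X_{jt}$, and $\theta_0=(\lambda_0,\beta_0^\top,\gamma_0^\top)^\top$. For a working network $V$, the instrument matrix $Z_t(V)$ has columns $V^\ell X_{jt}$, where $(\ell,j)$ runs over a fixed set of $m$ pairs with $0\le\ell\le d$. All the sample moments are contained in the $m\times(2K+2)$ matrix

$$
H(V)=\frac1{nT}\sum_{t=1}^TZ_t(V)^\top[\,Y_t,\ VY_t,\ X_t,\ VX_t\,].
$$

The moment function is $\bar g(\theta,V)=H(V)(1,-\theta^\top)^\top$. Its Jacobian $\widehat G(V)$ is minus the last $2K+1$ columns of $H(V)$. The GMM estimator based on $V$ is

$$
\widehat\theta(V)\in\arg\min_{\theta\in\Theta}\ \bar g(\theta,V)^\top\widehat\Lambda_{nT}^{-1}\,\bar g(\theta,V),
$$

where the weight matrix is symmetric without loss of generality. The raw estimator is $\widehat\theta_{GMM}=\widehat\theta(W)$.

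### 3.2. The plug-in estimator

For thresholds $\tau_n$ and $\nu_n$, Algorithm 1 of LPW computes

$$
\widetilde S_{ij}=\operatorname{sign}(W_{ij})(|W_{ij}|-\tau_n)_+,\qquad
\widehat L=\operatorname{SVT}_{\nu_n}(W-\widetilde S),\qquad
\widehat W=\operatorname{off}(\widehat L)+\widetilde S.
$$

The map $\operatorname{SVT}_\nu$ keeps the singular vectors of a matrix and replaces each singular value $\sigma$ by $(\sigma-\nu)_+$. The plug-in estimator is $\widehat\theta_p=\widehat\theta(\widehat W)$.

## 4. Asymptotic theory

We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The largest absolute column and row sums are $\|A\|_1$ and $\|A\|_\infty$. Also, $\|A\|_{\max}=\max_{i,j}|A_{ij}|$ and $|A|_{1,1}=\sum_{i,j}|A_{ij}|$. The largest numbers of nonzero entries in a row and in a column are $m_r(A)$ and $m_c(A)$. Put $a_n=\{m_r(L_0)m_c(L_0)\}^{-1/2}$, with $a_n=0$ if $L_0=0$.

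Limits are taken as $n\to\infty$, with $T$ fixed or growing, and $\lesssim$ hides constants independent of $n$ and $T$. The seven assumptions below are numbered as in LPW and are implied by theirs. We omit the conditions we do not use.

**Assumption 1 (True weight).** $\|L_0\|_{\max}=O(a_n)$, $\|S_0^*\|_{\max}=O(1)$ and $m_c(S_0^*)=O(\sqrt n)$.

**Assumption 2 (Noise).** For nonrandom sequences $w_{2n}$ and $w_{\max n}$, the bounds $\|E\|_2\le w_{2n}$ and $\|E\|_{\max}\le w_{\max n}$ hold with probability tending to one.

The thresholds may be any nonrandom sequences such that

$$
\nu_n\ge w_{2n}+\|L_0\|_{\max},\qquad \tau_n\ge w_{\max n}+\|L_0\|_{\max}. \tag{3}
$$

**Theorem 1 (Recovery of the network).** *If (3) holds, then on the event in Assumption 2,*

$$
\|\widehat W-W_0\|_2\le4\nu_n,\qquad \|\widehat W-W_0\|_*\le8(r\nu_n+s\tau_n).
$$

The remaining assumptions concern the regression.

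**Assumption 3 (True parameters).** $\Theta\subset\mathbb R^{2K+1}$ is compact, and $\theta_0$ is an interior point. In particular, $\bar\lambda:=\sup_{\theta\in\Theta}|\lambda|>0$.

**Assumption 4 (Adjacency matrix).** For a fixed $J\ge0$, let $W_{0,b}$ be $W_0$ with its first $J$ columns set to zero. There is a constant $c>0$ such that $\bar\lambda\|W_0\|_\infty\le1-c$ and $\bar\lambda\|W_{0,b}\|_1\le1-c$.

Thus $B_0=(I_n-\lambda_0W_0)^{-1}$ exists. Put $Q_{0t}=[\,W_0B_0(X_t\beta_0+W_0X_t\gamma_0),\ X_t,\ W_0X_t\,]$.

**Assumption 5 (Spatial errors).** Given the $\sigma$-field $\mathcal Z_n$ generated by all the $Z_t(W_0)$, the $\varepsilon_{it}$ are independent, with mean zero, variance $\sigma_0^2>0$ and uniformly bounded fourth moments.

**Assumption 6 (Instrumental variables).**

(i) For each $t$, the rows of $X_t$ are independent. The entries have uniformly bounded fourth moments.

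(ii) For a nonsingular $\Sigma_{Z_0Z_0}$ and a matrix $G_0$ of full column rank,

$$
\frac1{nT}\sum_t\mathbb E[Z_t(W_0)^\top Z_t(W_0)]\to\Sigma_{Z_0Z_0},\qquad
\frac1{nT}\sum_t\mathbb E[Z_t(W_0)^\top Q_{0t}]\to-G_0.
$$

(iii) For each $j$ and each choice $b_t\in\{Y_t,X_{1t},\dots,X_{Kt}\}$, uniformly over $\sigma(E)$-measurable matrices $A$,

$$
\max_{t\le T}\big\|\mathbb E[X_{jt}b_t^\top\mid E]\big\|_2=O_p(1),\qquad
\operatorname{Var}\Big(\sum_tX_{jt}^\top Ab_t\ \Big|\ E\Big)=O_p(T)\,\|A\|_F^2.
$$

Part (iii) is among the conditions that LPW list in their Lemma 2(c) and impose through their Assumption 6(i). It allows $E$ to depend on the covariates and disturbances. Appendix B.2 shows that it cannot be dropped.

**Assumption 7 (GMM weight matrix).** $\widehat\Lambda_{nT}^{-1}\to_p\Lambda^{-1}$, which is positive definite.

Let $\Omega_0=\sigma_0^2\Sigma_{Z_0Z_0}$. By Assumptions 5 and 6(ii), this is the limiting variance of $\sqrt{nT}\,\bar g(\theta_0,W_0)$. Define the rate

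$$
R_n=(1+\|W_0\|_2+\nu_n)^d\,\frac{r\nu_n+s\tau_n}{n}.
$$

**Theorem 2 (Performance of the plug-in estimator).** *Let Assumptions 1–7 and (3) hold.*

**(a) The plug-in estimator.**

$$
\|\widehat\theta_p-\theta_0\|_2=O_p\big(R_n+(nT)^{-1/2}\big).
$$

**(b) The GMM estimator.** *If $\|W_0\|_2=O(1)$ and $w_{2n}=O(1)$, then*

$$
\|\widehat\theta_{GMM}-\theta_0\|_2=O_p\big(w_{2n}+(nT)^{-1/2}\big).
$$

**(c) Asymptotic normality.** *If $\sqrt{nT}\,R_n\to0$, then $\sqrt{nT}(\widehat\theta_p-\theta_0)\overset d\to\mathcal N(0,\Sigma_{GMM})$, where*

$$
\Sigma_{GMM}=(G_0^\top\Lambda^{-1}G_0)^{-1}G_0^\top\Lambda^{-1}\Omega_0\Lambda^{-1}G_0(G_0^\top\Lambda^{-1}G_0)^{-1}.
$$

To compare this with Theorem 2 of LPW, put $\bar r=\max(r,1)$ and

$$
\mathcal R_s=(w_{\max n}+a_n)\sqrt s,\qquad \rho_n=w_{2n}+a_n+\mathcal R_s,\qquad \kappa_n=1+\|W_0\|_2+\rho_n.
$$

LPW use the thresholds

$$
\nu_n=C_\nu\big(w_{2n}+a_n+\mathcal R_s/\sqrt{\bar r}\big),\qquad \tau_n=C_\tau(w_{\max n}+a_n), \tag{4}
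$$

with sufficiently large constants. These satisfy (3) by Assumption 1. They state (b) with $w_{2n}+w_{2n}^2$ in place of $w_{2n}$. They state (a) and (c) with $R_n$ replaced by

$$
\mathcal R_{nT}^*=(1+\|B_0\|_2)\,\kappa_n^{d+1}\,\frac{\bar r\rho_n+\sqrt s\,\mathcal R_s}{n},
$$

assuming $\mathcal R_{nT}^*\to0$ in (a). Under (4), we have $\nu_n\le C_\nu\rho_n$ and $s\tau_n=C_\tau\sqrt s\,\mathcal R_s$. Hence

$$
R_n\lesssim\frac{\mathcal R_{nT}^*}{(1+\|B_0\|_2)\kappa_n}\le\mathcal R_{nT}^*,
$$

so Theorem 2 implies all three parts of their theorem.

The bounds on the separate components, LPW's Theorem 1, are no longer needed for this conclusion. They also follow from the same argument.

**Corollary 1 (Recovery of the components).** *Under Assumptions 1–2 and (4), with probability tending to one,*

$$
|\widetilde S-S_0^*|_{1,1}\lesssim\sqrt s\,\mathcal R_s,\qquad
\|\widetilde S-S_0^*\|_F\lesssim\mathcal R_s,\qquad
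\|\widehat L-L_0\|_2\lesssim\rho_n,
$$

$$
\|\widehat L-L_0\|_F+\bar r^{-1/2}\|\widehat L-L_0\|_*\lesssim\sqrt{\bar r}\,(w_{2n}+a_n)+\mathcal R_s.
$$

These agree with LPW's bounds, except that their spectral bound omits $a_n$ when $s=0$. Appendix B.1 shows that the term is needed in that case.

## 5. Conclusions

The plug-in theorem uses only two properties of the denoised network: it is a function of $E$, and its error is controlled in the spectral and nuclear norms. Once the first-step error is counted as signal, both bounds follow from Weyl's inequalities. Theorem 2 therefore also holds for any other function of $W$ that satisfies the bounds of Theorem 1. LPW's supervised estimator uses the outcomes to update the network and is not treated here.

## Appendix A. Proofs of main results

### A.1. Notation and standard facts

Let $\sigma_j(A)$ be the $j$th largest singular value, with $\sigma_j(A)=0$ for $j>n$. Weyl's inequalities (Horn and Johnson, 1991, Theorem 3.3.16) give

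$$
\sigma_j(A+B)\le\sigma_j(A)+\|B\|_2,\qquad
\sigma_{k+j}(A+B)\le\sigma_j(A)\ \text{ if }\operatorname{rank}B\le k. \tag{A.1}
$$

We also use $\|A\|_F\le\|A\|_*\le|A|_{1,1}$ and the trace duality $|\operatorname{tr}(A^\top B)|\le\|A\|_*\|B\|_2$. In both the spectral and the nuclear norm,

$$
\|PAQ\|\le\|P\|_2\|A\|\|Q\|_2,\qquad \|\operatorname{off}(A)\|\le2\|A\|. \tag{A.2}
$$

The second inequality holds because $\operatorname{diag}(A)$ is the average of $UAU$ over diagonal sign matrices $U$.

Assumption 4 and the Neumann series give $\|W_0\|_\infty+\|B_0\|_\infty=O(1)$. Since $Y_t=B_0(X_t\beta_0+W_0X_t\gamma_0+\varepsilon_t)$, Minkowski's inequality shows that the entries of $Y_t$ and $Z_t(W_0)$ have uniformly bounded fourth moments.

### A.2. Proofs of the theorems

**Proof of Theorem 1.** By (1) and (3), $\|W-S_0^*\|_{\max}\le\tau_n$. Hence $D=\widetilde S-S_0^*$ vanishes wherever $S_0^*$ does, and its other entries have absolute value at most $2\tau_n$. Therefore $\|D\|_*\le|D|_{1,1}\le2s\tau_n$.

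In (2), we have $\|N\|_2\le\nu_n$ and $\widehat L=\operatorname{SVT}_{\nu_n}(M+N)$. Thresholding moves a matrix by at most $\nu_n$ in spectral norm, so

$$
\|\widehat L-M\|_2\le2\nu_n. \tag{A.3}
$$

By (A.1), for every $j\ge1$,

$$
\sigma_{r+j}(\widehat L)=\big(\sigma_{r+j}(M+N)-\nu_n\big)_+\le\sigma_{r+j}(M)\le\sigma_j(D).
$$

Cutting the singular value decomposition after $r$ terms thus gives $\widehat L=L'+D'$, with $\operatorname{rank}L'\le r$ and $\|D'\|_*\le\|D\|_*$. Then

$$
\widehat L-M=(L'-L_0)+(D'+D),
$$

and the first summand has rank at most $2r$. Bound the first $2r$ singular values of $\widehat L-M$ by (A.3) and the others by (A.1):

$$
\|\widehat L-M\|_*\le4r\nu_n+\|D'+D\|_*\le4(r\nu_n+s\tau_n).
$$

Since $\widehat W-W_0=\operatorname{off}(\widehat L-M)$, both claims follow from (A.2). ∎

**Lemma 1.** *Under the assumptions of Theorem 2, $\|H(\widehat W)-H(W_0)\|_2=O_p(R_n)$. Under those of part (b), $\|H(W)-H(W_0)\|_2=O_p(w_{2n})$.*

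**Proof.** Each of the finitely many entries of $H(V)-H(W_0)$ has the form

$$
\xi=\frac1{nT}\sum_tX_{jt}^\top Ab_t,\qquad A=(V^\ell)^\top V^k-(W_0^\ell)^\top W_0^k,
$$

with $\ell\le d$, $k\in\{0,1\}$ and $b_t$ as in Assumption 6(iii). Replace the at most $d+1$ factors one at a time. By (A.2), in both the spectral and the nuclear norm,

$$
\|A\|\le(d+1)\big(1+\|W_0\|_2+\|V-W_0\|_2\big)^d\,\|V-W_0\|. \tag{A.4}
$$

Take $V=\widehat W$. Then $A$ is a function of $E$, and Theorem 1 and (A.4) give $\|A\|_F\le\|A\|_*=O_p(nR_n)$. By trace duality and Assumption 6(iii),

$$
|\mathbb E[\xi\mid E]|\le\frac{\|A\|_*}{n}\max_t\big\|\mathbb E[X_{jt}b_t^\top\mid E]\big\|_2=O_p(R_n),\qquad
\operatorname{Var}(\xi\mid E)=O_p(R_n^2/T).
$$

The conditional Chebyshev inequality gives $\xi=O_p(R_n)$.

Take $V=W$. Now (A.4) gives $\|A\|_2=O_p(w_{2n})$, and

$$
|\xi|\le\|A\|_2\cdot\frac1{nT}\sum_t\|X_{jt}\|_2\|b_t\|_2.
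$$

The last factor has bounded expectation, so $\xi=O_p(w_{2n})$. ∎

**Proof of Theorem 2.**

**Step 1: the true network.** Write $Z_t=Z_t(W_0)$. We show that

$$
\widehat G(W_0)\to_pG_0,\qquad \sqrt{nT}\,\bar g(\theta_0,W_0)\overset d\to\mathcal N(0,\Omega_0). \tag{A.5}
$$

Call a sequence of nonrandom matrices $P$ *regular* if $\|P\|_\infty=O(1)$ and $\|P\|_1=O(\sqrt n)$. Assumption 1 gives $\|W_0\|_1\lesssim m_c(L_0)a_n+\sqrt n\lesssim\sqrt n$. Separating the first $J$ columns of $W_0$, we have for any $P$

$$
\|W_0P\|_1\le\|W_{0,b}\|_1\|P\|_1+J\|W_0\|_1\|P\|_\infty.
$$

Thus $W_0P$ is regular whenever $P$ is. Applied to $B_0=I_n+\lambda_0W_0B_0$, the same inequality gives $\|B_0\|_1\le(1-c)\|B_0\|_1+O(\sqrt n)$. Hence $W_0^\ell$ and $W_0^\ell B_0$ are regular for each fixed $\ell\ge0$.

Each entry of $Z_t^\top Z_t$ and $Z_t^\top Q_{0t}$ is therefore a fixed linear combination of forms $x^\top Ay$. Here $x,y$ are columns of $X_t$, and $A=P^\top Q$ with $P,Q$ regular. For such $A$,

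$$
|A|_{1,1}\le n\|P\|_\infty\|Q\|_\infty=O(n),\qquad \|A\|_1+\|A\|_\infty=O(\sqrt n).
$$

By Assumption 6(i), $\operatorname{Cov}(x_iy_j,x_ky_l)$ is bounded, and it vanishes unless $\{i,j\}$ meets $\{k,l\}$. Consequently,

$$
\operatorname{Var}(x^\top Ay)\lesssim|A|_{1,1}(\|A\|_1+\|A\|_\infty)=O(n^{3/2}).
$$

The regressor matrix $[W_0Y_t,X_t,W_0X_t]$ differs from $Q_{0t}$ only by $P\varepsilon_t$ in its first column, where $P=W_0B_0$. For a column $z$ of $Z_t$, Assumption 5 shows that $z^\top P\varepsilon_t$ has mean zero and variance

$$
\sigma_0^2\,\mathbb E\|P^\top z\|_2^2\le\sigma_0^2\|P\|_1\|P\|_\infty\,\mathbb E\|z\|_2^2=O(n^{3/2}).
$$

The standard deviation of an average is at most the largest standard deviation of its terms. So the entries of $\widehat G(W_0)$ and $(nT)^{-1}\sum_tZ_t^\top Z_t$ have standard deviation $O(n^{-1/4})$. By Assumption 6(ii), these matrices converge in probability to $G_0$ and $\Sigma_{Z_0Z_0}$.

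Now fix a nonzero $u\in\mathbb R^m$. Given $\mathcal Z_n$, the variable $\sqrt{nT}\,u^\top\bar g(\theta_0,W_0)$ is the sum of the independent centered terms $(Z_tu)_i\varepsilon_{it}/\sqrt{nT}$. Their conditional variances sum to $u^\top\Omega_0u+o_p(1)$, and their conditional fourth moments sum to $O_p(1/(nT))$. Apply Lyapunov's theorem along subsequences on which both sums converge almost surely. It shows that the conditional characteristic function converges in probability to that of $\mathcal N(0,u^\top\Omega_0u)$. Taking expectations and using the Cramér–Wold device proves (A.5).

**Step 2: parts (a) and (b).** Let $V$ be $\widehat W$ or $W$, and write $\widehat\theta=\widehat\theta(V)$. Since $\Theta$ is bounded,

$$
\eta:=\sup_{\theta\in\Theta}\|\bar g(\theta,V)-\bar g(\theta,W_0)\|_2\lesssim\|H(V)-H(W_0)\|_2.
$$

With probability tending to one, the singular values of $\widehat G(W_0)$ and the eigenvalues of $\widehat\Lambda_{nT}^{-1}$ lie in a fixed compact subset of $(0,\infty)$. On that event, the minimizing property of $\widehat\theta$ gives $\|\bar g(\widehat\theta,V)\|_2\lesssim\|\bar g(\theta_0,V)\|_2$. Therefore

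$$
\begin{aligned}
\|\widehat\theta-\theta_0\|_2
&\lesssim\|\widehat G(W_0)(\widehat\theta-\theta_0)\|_2
=\|\bar g(\widehat\theta,W_0)-\bar g(\theta_0,W_0)\|_2\\
&\le\|\bar g(\widehat\theta,V)\|_2+\|\bar g(\theta_0,V)\|_2+2\eta\\
&\lesssim\|\bar g(\theta_0,W_0)\|_2+\eta.
\end{aligned}
$$

Lemma 1 and (A.5) now give (a) and (b).

**Step 3: part (c).** Suppose $R_n\to0$. Then $\widehat\theta_p\to_p\theta_0$ by (a), and $\widehat G:=\widehat G(\widehat W)\to_pG_0$ by Lemma 1 and (A.5). With probability tending to one, $\widehat\theta_p$ is interior and its first-order condition reads

$$
\widehat\theta_p-\theta_0=-\big(\widehat G^\top\widehat\Lambda_{nT}^{-1}\widehat G\big)^{-1}\widehat G^\top\widehat\Lambda_{nT}^{-1}\,\bar g(\theta_0,\widehat W).
$$

In particular, $\widehat\theta_p$ then coincides with the usual closed-form estimator. If $\sqrt{nT}\,R_n\to0$, Lemma 1 also gives

$$
\sqrt{nT}\,\bar g(\theta_0,\widehat W)=\sqrt{nT}\,\bar g(\theta_0,W_0)+o_p(1).
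$$

Part (c) follows from (A.5) and Slutsky's theorem. ∎

## Appendix B. Technical notes

### B.1. Proof of Corollary 1

Work on the event in Assumption 2. The matrix $D$ has at most $s$ nonzero entries, each bounded by $2\tau_n$. This gives the two bounds for $\widetilde S$, and also $\|D\|_F\lesssim\sqrt{\bar r}\,\nu_n$. For large $C_\nu$ we have $\|N\|_2\le\nu_n/2$, so

$$
\sigma_{r+j}(M+N)\le\nu_n/2+\sigma_j(D)\le\nu_n/2+\|D\|_F/\sqrt j.
$$

The right side is at most $\nu_n$ once $j$ exceeds a constant multiple of $\bar r$. Hence $k:=\operatorname{rank}(\widehat L-L_0)\lesssim\bar r$.

Since $\widehat L-L_0=(\widehat L-M)-D$, (A.1) and (A.3) give $\sigma_j(\widehat L-L_0)\le2\nu_n+\sigma_j(D)$. It follows that

$$
\|\widehat L-L_0\|_2\le2\nu_n+\|D\|_F,\qquad
\|\widehat L-L_0\|_F\le2\sqrt k\,\nu_n+\|D\|_F,
$$

and $\|\widehat L-L_0\|_*\le\sqrt k\,\|\widehat L-L_0\|_F$. Substituting (4) completes the proof. ∎

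To see that $a_n$ is needed in the spectral bound, take $E=S_0^*=0$, $w_{2n}=0$ and $L_0=\mathbf 1\mathbf 1^\top/n$. Then $\mathcal R_s=0$, but $\|\widehat L-L_0\|_2=\nu_n+1/n\ge a_n$ for large $n$.

### B.2. Assumption 6(iii) cannot be dropped

Split the nodes into two equal groups. Let $L$ be block diagonal, with entries $1/n$ in the first block and $2/n$ in the second, and put $V=\operatorname{off}(L)$. Take $K=1$, $d=2$, all three instruments, the identity weight matrix and $\Theta=[-3/4,3/4]\times[-2,2]^2$. Let the covariates be $\mathcal N(1,1)$ and the disturbances $\mathcal N(0,1)$, all independent. With $\beta_0=1$ and $\gamma_0=0$, the two models

$$
(W_0,E,\lambda_0)=(V,\,0,\,1/4)\qquad\text{and}\qquad(W_0,E,\lambda_0)=(V/2,\,V/2,\,1/2)
$$

generate the same observations. No estimator is consistent in both.

In either model, let $\mu$ be a node's limiting row sum, which takes two distinct positive values, and let $x$ be its covariate. The corresponding rows of $Z_t(W_0)$ and $Q_{0t}$ converge in mean square to

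$$
(x,\ \mu,\ \mu^2)\qquad\text{and}\qquad\big(\mu/(1-\lambda_0\mu),\ x,\ \mu\big).
$$

Both triples are bases for the span of $x$ and the two group indicators, so Assumption 6(ii) holds. All the other assumptions except 6(iii) hold with $r=2$, $s=0$, $w_{2n}=1$ and $w_{\max n}=1/n$. Moreover, $\mathcal R_{nT}^*=O(1/n)$. Without 6(iii), part (a) would therefore assert consistency in both models.
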